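\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\G}{\mathcal G}
\newcommand{\Hd}{\mathcal H}
\newcommand{\Pn}{\mathbb P_n}

\title{Debiased inference for treatment windows\\ under time-dependent confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\sc Summary}
The decision to start a treatment usually depends on how the patient is doing at the time. Martinussen, Knudsen and Rytgaard obtained efficient inference for the risk of death when treatment is made to start within a given window, assuming that baseline covariates account for all confounding. We extend their theorems to an arbitrary covariate process. Their intervention then depends on the future and has to be made non-anticipating. For the direct way of doing so we find a sharp threshold. If information arriving within the window can change the treatment hazard by a factor of at most $\Gamma$, an efficient influence function exists for every covariate process if and only if $\Gamma<9$. For $\Gamma>9$ the optimal rate is $n^{-2/(1+\sqrt\Gamma)}$, even when the treatment, censoring and covariate mechanisms are known. We then give a self-correcting version, which also equals the original intervention for baseline covariates, and which has bounded weights for every $\Gamma$. For both versions we derive the influence function and a one-step estimator with an explicit second-order bound on its bias. The self-correcting version admits efficient root-$n$ inference for every $\Gamma$, and simultaneous inference over polynomially many windows whose lengths may be almost as small as $1/n$.

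\section{Introduction}

Treatments that begin during follow-up are seldom begun at random. On a transplant waiting list, a patient whose condition worsens moves up the queue and is also more likely to die. Suppose that we wish to know the risk of death had every surviving patient been treated within a given time window. \citet{mkr}, henceforth MKR, formulate this question in the illness--death model. They restrict the natural distribution of the treatment time to the window, compute the efficient influence function (EIF) of the resulting risk, and prove that a one-step estimator is asymptotically normal (their Theorems 3.1, 3.2, 4.1 and 4.2). These theorems allow baseline covariates only. As MKR explain, an omitted common cause of treatment and death invalidates the causal interpretation, so the theorems do not apply when an evolving marker drives both.

Several methods address related problems. \citet{roysland} treats changes of a treatment intensity by likelihood ratio weighting, and \citet{rgl} give efficient estimators under time-dependent confounding for interventions on the decisions taken at random monitoring times. The incremental interventions of \citet{kennedy} in discrete time, and of \citet{zhao} in continuous time, multiply the treatment odds or hazard by a prescribed factor. They depend on the unknown treatment mechanism, as does the intervention of MKR, but they impose no deadline. Deadlines appear as grace periods in the discrete-time work of \citet{cain} and \citet{wanis}. There one may treat everybody who is left at the last visit. In continuous time this creates an atom, and pathwise differentiability is lost. One may also prescribe, say, a uniform treatment time, but that changes the estimand and requires weighting by the reciprocal of the treatment hazard. We know of no efficiency theory for the intervention of MKR with time-dependent covariates.

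The difficulty lies at the end of the window. The intervention divides the treatment hazard by the natural probability of being treated before the deadline. When covariates evolve, this probability must be forecast, and it tends to zero. Revisions of the forecast then compound, and the weights can be heavy-tailed although the natural hazard is bounded away from zero and infinity.

We determine exactly how heavy the tails can be, and we construct a version of the intervention whose weights stay bounded (Theorem~\ref{thm:weights}). Theorems~\ref{thm:eif} and~\ref{thm:clt} then give the EIF and asymptotic normality with no Markov or other structural assumption on the covariates, which may also drive censoring and respond to treatment. Theorem~\ref{thm:rate} gives the optimal rate where root-$n$ inference is impossible. Theorem~\ref{thm:band} covers many short windows at once, which goes beyond MKR even for baseline covariates.

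Some of our tools are borrowed. Censoring is handled by the augmentation of \citet{rr}. The sharp tail bound uses a special-function argument in the style of \citet{burk}. That heavy-tailed weights slow down estimation is familiar from work on limited overlap \citep{khan}.

\section{A window intervention with time-dependent covariates}

\subsection{Preamble}

The states are 0 (untreated), 1 (treated) and 2 (dead), and follow-up is over $[0,\tau]$. Let $X$ be a right-continuous covariate process with left limits and values in a Polish space. It has law $Q$ and generates the usual filtration $\G_s$; baseline covariates are part of $X(0)$. Given $X$, a patient leaves state 0 through treatment, death or censoring with cause-specific hazards $\alpha_{01}(s)$, $\alpha_{02}(s)$ and $\lambda_C(s)$. These are progressively measurable, so each may depend on the whole covariate history up to $s$.

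If treatment starts at $U=u$, the covariates continue according to a law $Q_u$, which may depend on $u$ and on the history up to $u$. Death and censoring then have hazards $\alpha_{12}(r|u)$ and $\lambda_C(r|u)$, which may depend on the whole history up to $r$. The observation $O$, with law $P$, consists of the transitions and covariates up to $T\wedge C\wedge\tau$, where $T$ and $C$ are the times of death and censoring. We let $\delta_1$ indicate that treatment is observed. Continuing $X$ beyond the exit from state 0 is only a device for describing its dynamics and needs no counterfactual interpretation.

We write $E$ and $E_u$ for expectation under $Q$ and $Q_u$, and $P\phi$ for the mean of $\phi(O)$. Put
\[
S_{0j}(s)=e^{-\int_0^s\alpha_{0j}},\quad K(s)=e^{-\int_0^s\lambda_C},\quad
K(r|u)=e^{-\int_u^r\lambda_C(v|u)dv},\quad y=S_{01}S_{02}K,\quad f=\alpha_{01}S_{01}.
\]
Let $Y_0$ be the observed at-risk indicator of state 0 and $N_{01}$ the observed treatment counting process. The compensated counting processes of the three exits from state 0 are $M_{01}$, $M_{02}$ and $M_C$, and that of censoring after treatment is $M_C(\cdot|U)$.

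Fix a window $[u_-,u_+)\subset[0,\tau]$ and a horizon $t\le\tau$. Integrals without limits are over the window, and $ds$ is often omitted.

\medskip
\noindent{\bf Condition A.} All five hazards are at most $B$. There is a positive function $\alpha_0$, determined by $\G_{u_-}$, such that $\int\alpha_0\ge 1/B$ and
\[
\alpha_0(s)\le\alpha_{01}(s)\le\Gamma\alpha_0(s),\qquad u_-\le s<u_+ .
\]

Thus $\Gamma$ bounds the hazard ratio due to information that arrives inside the window. With baseline covariates only, we can take $\alpha_0=\alpha_{01}$ and $\Gamma=1$. Like MKR, we take it as given that intervening on $\alpha_{01}$ is causally valid, but this is now required only conditionally on the evolving history.

\subsection{Defining the intervention}

Let $F(s)=\int_s^{u_+}f$. The intervention of MKR has treatment hazard zero before the window and $f/F$ within it. When covariates evolve, $F(s)$ is unknown at time $s$, and we replace it by its forecast
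\[
c(s)=E\{F(s)\mid\G_s\}=S_{01}(s)\kappa(s),\qquad
\kappa(s)=E\Bigl\{1-e^{-\int_s^{u_+}\alpha_{01}}\Bigm|\G_s\Bigr\}.
\]
We use right-continuous versions and write $c^*=c(u_-)$. For a chosen $\gamma\ge0$, define on the window
\begin{equation}\label{def}
h=\frac fc\Bigl(\frac{c^*}{c}\Bigr)^{\gamma},\qquad H(s)=\int_{u_-}^sh,\qquad
G=(1+\gamma H)^{-1/\gamma},\qquad g=-G'=G^{1+\gamma}h,
\end{equation}
with $G=e^{-H}$ if $\gamma=0$. Before the window, $G=1$ and $g=0$. The intervention removes censoring and replaces $\alpha_{01}$ by zero before the window and by
\begin{equation}\label{haz}
\tilde\alpha_{01}=\frac gG=\frac{\alpha_{01}}{\kappa}\Bigl(\frac{G}{c/c^*}\Bigr)^{\gamma}
\end{equation}
within it. Everything else is left unchanged.

We call $\gamma=0$ the \emph{direct} version and $\gamma>0$ the \emph{self-correcting} version. The last factor in \eqref{haz} speeds up treatment when the probability $G$ of still waiting exceeds the forecast $c/c^*$, and slows it down otherwise. Equivalently, each patient is assigned the hazard $\xi h$, where $\xi$ is an independent gamma variable with mean 1 and variance $\gamma$, as in the frailty model of \citet{vaupel}.

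Throughout, constants in $\lesssim$ and $\asymp$ depend only on $B,\Gamma,\gamma,\tau$ unless we say otherwise. Put $\ell(s)=\int_s^{u_+}\alpha_0$ and $\ell_0=\ell(u_-)$. Both $F/S_{01}$ and $\kappa$ lie between $1-e^{-\ell}$ and $1-e^{-\Gamma\ell}\le\Gamma(1-e^{-\ell})$. Hence
\begin{equation}\label{basic}
F/\Gamma\le c\le\Gamma F,\qquad c\asymp\kappa\asymp\ell .
\end{equation}
In particular $h\gtrsim\alpha_0/\ell$, so $H(u_+)=\infty$ and $\int g=1$. Every patient who survives is therefore treated within the window.

For $u\le r\le t$, let $\sigma(r|u)$ be the $Q_u$-expectation of $\exp\{-\int_r^t\alpha_{12}(v|u)dv\}$ given the history at $r$. Put $\sigma(u)=\sigma(u|u)$, with $\sigma(u)=1$ for $u\ge t$. The estimand is the interventional risk
\[
\psi_t=\tilde P(T\le t)=1-E\int mg,\qquad m(u)=S_{02}(u\wedge t)\,\sigma(u).
\]
With baseline covariates only, $c=F$, and \eqref{def} gives $G=F/c^*$ and $g=f/c^*$ for every $\gamma$. Then $\psi_t$ is exactly the estimand of MKR.

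\section{Treat within a fixed window}

The weight attached to a treatment time is
\[
W=\frac gf=\frac1{c^*}\Bigl(\frac{c^*G}{c}\Bigr)^{1+\gamma}
\]
on the window, and zero elsewhere. For a process $x$, write $[x]_p=(E\int|x|^p\alpha_{01})^{1/p}$. For $\Gamma>1$ put
\[
p_\Gamma=\frac{\sqrt\Gamma+1}{\sqrt\Gamma-1}.
\]

\begin{thm}\label{thm:weights}
Assume Condition A.

{\rm(a)} If $\gamma>0$, then $\Gamma^{-(1+\gamma)^2/\gamma}\le c^*W\le\Gamma^{(1+\gamma)^2/\gamma}$ on the window.

{\rm(b)} If $\gamma=0$ and $\Gamma>1$, then $E\int I(W>x)\,\alpha_{01}\lesssim x^{-p_\Gamma}$ for $x\ge1$.

{\rm(c)} For every $\Gamma>1$ and every window, the order in {\rm(b)} is attained as $x\to\infty$ by a binary covariate that changes value once.

Consequently, the direct version has $[W]_2<\infty$ for all laws satisfying Condition A with a given $\Gamma$ if and only if $\Gamma<9$.
\end{thm}

All proofs are in the Appendix. The bound in (a) is smallest at $\gamma=1$, where it gives $\int W^2f\le\Gamma^4/c^*$. By the Cauchy--Schwarz inequality, any weight with $\int Wf=1$ has $E(\int W^2f\mid\G_{u_-})\ge1/c^*$. So no way of enforcing the window improves this second moment by more than the factor $\Gamma^4$.

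\subsection{Efficient estimation of the risk}

We need two regression functions with values in $[0,1]$,
\begin{equation}\label{munu}
\mu(s)=E\Bigl\{\frac{1}{G(s)}\int_s^{u_+}mg\Bigm|\G_s\Bigr\},\qquad
\nu(s)=E\Bigl\{\frac{1+\gamma}{G(s)^{1+\gamma}}\int_s^{u_+}mG^\gamma g\Bigm|\G_s\Bigr\},
\end{equation}
which coincide if $\gamma=0$. On the window, define
\[
\omega=g(m-\nu),\qquad
\Lambda(s)=\frac{\nu(u_-)-\mu(u_-)}{c^*}-(1+\gamma)\int_{u_-}^s\frac{\omega}{c}.
\]
We set $\Lambda=0$ before the window, and integrals against $d\Lambda$ include its jump at $u_-$. The augmented survival indicator of a treated patient is
\[
\Xi=\frac{I(T\wedge C>t)}{K(t|U)}+\int_U^t\frac{\sigma(r|U)}{K(r|U)}\,dM_C(r|U),
\]
with $\Xi=1$ if $U\ge t$. Finally, let $\phi=\phi_1+\phi_2+\phi_3$, where
\begin{align*}
\phi_1&=\int\frac{Y_0\,mg}{y}+\int_0^{u_+}\frac{G\mu}{y}\{dM_{01}+dM_C+I(s>t)dM_{02}\}
 +\frac{\delta_1W(U)}{K(U)}\{\Xi-\sigma(U)\},\\
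\phi_2&=\int\frac1y\Bigl\{\frac{\omega}{\alpha_{01}}+G(\nu-\mu)\Bigr\}dM_{01},\\
\phi_3&=\int\frac{\Lambda}{S_{02}K}\,(dN_{01}+\kappa\,dM_{02}+\kappa\,dM_C)-\int\frac{Y_0\,\kappa}{S_{02}K}\,d\Lambda .
\end{align*}
The first term would suffice if the intervention were known. The second and third account for its dependence on $\alpha_{01}$ and on $\kappa$. No stochastic integral with respect to $X$ is needed.

Pathwise differentiability refers to the submodels that multiply the hazards by $e^{\varepsilon k}$, and $dQ$ and $dQ_u$ by $1+\varepsilon k$, with a separate bounded direction $k$ for each component. The proof shows that their scores are dense in the mean-zero subspace of $L_2(P)$.

\begin{thm}\label{thm:eif}
Assume Condition A and let $D^*=1-\psi_t-\phi$. Then $\psi_t$ is pathwise differentiable at $P$ if and only if $P(D^*)^2<\infty$, and in that case $D^*$ is its efficient influence function. Moreover,
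\begin{equation}\label{var}
E\int W^2(1-\sigma)\alpha_{01}\ \lesssim\ P(D^*)^2\ \lesssim\ [W]_2^2 .
\end{equation}
In particular, the EIF exists whenever $\gamma>0$ or $\Gamma<9$. If $\gamma=0$, $\Gamma\ge9$ and $t>u_+$, there are laws at which it does not exist.
\end{thm}

Now suppose that $\alpha_{01}$, $\alpha_{02}$, the two censoring hazards, $\kappa$, $\sigma$, $\mu$ and $\nu$ are fitted, as non-anticipating functions of the history, on an independent training sample. Hats denote these fits and everything computed from them by the formulas above, starting from $\hat c=\hat S_{01}\hat\kappa$. Put
\[
\epsilon_1=\log(\alpha_{01}/\hat\alpha_{01}),\qquad \epsilon_2=\log(\kappa/\hat\kappa),
\]
with $\epsilon_1=0$ where both hazards vanish. We always require that $|\epsilon_1|,|\epsilon_2|\le B$, that the other fitted hazards lie in $[0,B]$, and that $\hat\sigma,\hat\mu,\hat\nu$ lie in $[0,1]$. With $\Pn$ the empirical measure of $n$ independent copies of $O$, the estimator is
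\[
\hat\psi_t^{os}=1-\Pn\hat\phi .
\]
If all fits come from one fitted law, this is the usual one-step estimator. They need not do so.

Errors before treatment are measured by $\|x\|_q^q=E|x(u_-)|^q+E\int_0^{u_+}|x|^q$. The first term is dropped for hazards and for $\sigma$, and the errors in $\kappa$ and $\nu$ count as zero before the window. Errors after treatment are measured by $\|x\|_q^q=E\int I(u<t)\,E_u\int_u^t|x(r|u)|^q\,dr\,du$. For $q=\infty$ we take essential suprema. Let $\bar\mu$ and $\bar\nu$ be given by \eqref{munu} with $\hat G,\hat g$ in place of $G,g$. They are the true regressions for the fitted intervention, and so the natural targets of $\hat\mu$ and $\hat\nu$. Define
\begin{align*}
d_q&=\|\epsilon_1\|_q+\|\epsilon_2\|_q+\|\hat\lambda_C-\lambda_C\|_q+\|(\hat\lambda_C-\lambda_C)(\cdot|\cdot)\|_q,\\
e_q&=\|\hat\alpha_{02}-\alpha_{02}\|_q+\|\hat\sigma-\sigma\|_q+\|(\hat\sigma-\sigma)(\cdot|\cdot)\|_q
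 +\|\hat\mu-\bar\mu\|_q+\|\hat\nu-\bar\nu\|_q .
\end{align*}

\begin{thm}\label{thm:clt}
Assume Condition A and one of the following:
\begin{itemize}
\item[\rm(i)] $\gamma>0$ and $q=2$;
\item[\rm(ii)] $\gamma=0$ and $q=4$, with $\|\epsilon_1\|_\infty+\|\epsilon_2\|_\infty=o_p(1)$ and $[W]_p<\infty$ for some $p>2$. The last requirement holds whenever $\Gamma<9$.
\end{itemize}
If $d_q+e_q=o_p(1)$ and
\begin{equation}\label{ratecond}
d_q(d_q+e_q)=o_p(n^{-1/2}),
\end{equation}
then $\hat\psi_t^{os}-\psi_t=\Pn D^*+o_p(n^{-1/2})$. Hence $\hat\psi_t^{os}$ is asymptotically normal and efficient. The sample variance of $\hat\phi$ is consistent for $P(D^*)^2$.
\end{thm}

By \eqref{ratecond}, the outcome components may converge slowly if the treatment and censoring components converge fast. No extra accuracy is needed near the deadline. To see this, suppose that the fits come from a law whose hazards have a small uniform error $\varepsilon$, on the log scale for $\alpha_{01}$. Suppose also that its conditional laws for the future of the covariates, given any history, have total variation error at most $\varepsilon$. Then $d_\infty+e_\infty\lesssim\varepsilon$. Indeed, $\sigma,\bar\mu,\bar\nu$ are conditional means of variables in $[0,1]$, and $\kappa\asymp\ell$ is the conditional mean of a variable in $[0,\Gamma\ell]$. So $\varepsilon=o_p(n^{-1/4})$ suffices. Cross-fitting with a fixed number of folds is covered by applying the theorem to each fold.

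\medskip
\noindent{\bf Remark.}
MKR describe their remainder as consisting of products of errors from distinct nuisance components. The square $d_q^2$ is nevertheless needed, already in their setting. Take $u_-=0$, $t>u_+$, no covariates, no censoring and $\alpha_{02}=0$. Then $\psi_t=P(T\le t\mid U<u_+)$, and the one-step estimator has bias $(1-c^*/\hat c^*)(\hat\psi_t^{pi}-\psi_t)$, where $\hat\psi_t^{pi}$ is the plug-in estimator. In general, both factors are nonzero when $\alpha_{01}$ alone is misfitted.

\section{The direct version beyond the threshold}

For $\Gamma\ge9$ the loss of the root-$n$ rate is a property of the estimand, and the one-step estimator remains rate optimal. Let
\[
r_n(\Gamma)=\begin{cases}
n^{-1/2},&1<\Gamma<9,\\
(\log n/n)^{1/2},&\Gamma=9,\\
n^{-2/(1+\sqrt\Gamma)},&\Gamma>9.
\end{cases}
\]

\begin{thm}\label{thm:rate}
Let $\gamma=0$ and $\Gamma>1$, and let $n$ be sufficiently large.

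{\rm(a)} Under Condition A, if $d_\infty\le1/\log n$, the mean absolute error of $\hat\psi_t^{os}$ given the training sample is $\lesssim r_n(\Gamma)+d_\infty(d_\infty+e_\infty)$.

{\rm(b)} Let $t>u_+$ and $B\ge\max\{2,\Gamma,1/(u_+-u_-)\}$. Every estimator of $\psi_t$ has mean absolute error $\gtrsim r_n(\Gamma)$ at some law satisfying Condition A, with a constant that also depends on $t-u_+$. This holds even if every component except $\alpha_{12}$ is known.
\end{thm}

If the treatment, censoring and covariate mechanisms are known, we can arrange $d_\infty=0$, so $r_n(\Gamma)$ is the exact minimax rate. It is also attained whenever $d_\infty+e_\infty\lesssim r_n(\Gamma)^{1/2}$. The worst case requires a covariate that can change quickly just before the deadline, as the following examples show.

\medskip
\noindent{\bf Example 1.}
Let $X$ be a pure jump process with total jump intensity at most $\lambda$. The martingale $c+\int_{u_-}^{\cdot}f$ is then a compensated sum of jumps. By the bounds on $\kappa$, each jump multiplies $c$ by a factor in $[1/\Gamma,\Gamma]$. Between jumps, therefore, $(\log c)'\ge-f/c-(\Gamma-1)\lambda$. For $\gamma=0$ this gives $c^*W\le\Gamma^Je^{(\Gamma-1)\lambda\tau}$, where the number of jumps $J$ is stochastically dominated by a Poisson variable. All moments of $W$ are finite, and the moment requirement in Theorem~\ref{thm:clt}(ii) holds for every $\Gamma$.\hfill$\square$

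\medskip
\noindent{\bf Example 2.}
Let $X$ be a standard Brownian motion and $\alpha_{01}(s)=1+(\Gamma-1)I\{X(s)>0\}$, so that treatment becomes more likely when a marker is above a cut-off. We show in the Appendix that, for large $\Gamma$, the direct version has $[W]_2=\infty$ on \emph{every} window. The failure thus occurs in a time-homogeneous model. The self-correcting version has bounded weights in the same model.\hfill$\square$

\section{Setting with many windows}

To study the timing of treatment one compares many windows, some of them short. A window of length $b$ has an effective sample size of order $nb$; \citet{schindl} find the same effect for strongly tilted exposures. We calibrate simultaneous intervals by Gaussian approximation, as is done for dose--response curves by \citet{wu} and others.

Consider $J$ pairs of a window and a horizon, which may depend on $n$. For pair $j$, let $b_j$ be the length of the window, $\psi_j$ the risk, $\hat\psi_j^{os}$ its estimator and $\hat s_j^2$ the sample variance of $\hat\phi$. For $0<a<1$, let $\hat z$ be the $1-a$ quantile of $\max_j|Z_j|$, where $Z$ is centred Gaussian with the sample correlation matrix of the $J$ functions $\hat\phi$.

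\begin{thm}\label{thm:band}
Let $\gamma>0$, let all hazards be at most $B$, and let $\alpha_{01}\ge1/B$. For each pair, assume that $\sigma\le1-1/B$ on the window. Suppose that $J\le n^{A}$ and $\min_jb_j\ge n^{\eta-1}$ for some fixed $A,\eta>0$, and that $\max_j(d_\infty+e_\infty)=o_p\{(n\log n)^{-1/4}\}$. Then
\[
\Pr\bigl(|\hat\psi_j^{os}-\psi_j|\le\hat z\,\hat s_j/\sqrt n\ \text{ for all }j\bigr)\to1-a,
\]
and the half-widths are $O_p[\{\log n/(nb_j)\}^{1/2}]$ uniformly in $j$.
\end{thm}

The intervals remain valid for a window and a horizon that are selected from the collection after seeing the data.

\section{Concluding remarks}

All values of $\gamma$ define the same intervention when covariates are fixed at baseline. With evolving covariates they define different ways of meeting the same deadline, so $\gamma$ is part of the question asked. Theorem~\ref{thm:weights} suggests $\gamma=1$ as a default.

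Some restriction like Condition A is unavoidable. Suppose that a contraindication can arise at an exponential time and set $\alpha_{01}$ to zero from then on. An absolutely continuous intervention leaves some patients untreated when this happens, and so cannot enforce the window.

Our rate conditions concern hazards. They do not cover unsmoothed step-function estimators of cumulative hazards, for which product bounds are delicate \citep{ying}. We have not studied finite-sample performance.

\section*{Appendix}

We begin with three lemmas. Neither they nor Theorem~\ref{thm:weights}(a) use the bound $\ell_0\ge1/B$. Statements about fitted quantities include the true ones as a special case. The standing bounds on the fits give
\[
\hat f\asymp f\asymp\alpha_{01},\qquad \hat c\asymp\ell,\qquad \hat h\asymp h,\qquad \hat y\asymp1,\qquad \int\hat g=1,\qquad [\hat W]_1\asymp1 .
\]

\begin{lem}\label{lem:hardy}
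For a progressively measurable $x\ge0$, let $\Hd x(s)=\int_{u_-}^sxf/c$. Then $[\Hd x]_p\lesssim p[x]_p$ for $1\le p<\infty$. Moreover $|\hat c\hat\Lambda|\lesssim1$, and
\begin{equation}\label{env}
|\hat\phi|\lesssim1+\delta_1I(u_-\le U<u_+)\{1/c^*+\hat W(U)+\Hd\hat W(U)\}.
\end{equation}
\end{lem}

\begin{proof}
The first claim is a form of Hardy's inequality. Let $L=\Hd x\wedge N$ for a constant $N$. By Fubini's theorem and conditioning on $\G_s$,
\[
E\int L^pf=E\int F\,d(L^p)=E\int c\,d(L^p)\le pE\int L^{p-1}xf .
\]
Apply H\"older's inequality and let $N\to\infty$.

Since $|\hat\omega|\le\hat g$, we have $\int\hat c\,|d\hat\Lambda|\le2+\gamma$ and $|\hat\Lambda|\lesssim1/c^*+\Hd\hat W$. Also $\hat c(s)\lesssim\hat c(v)$ for $v\le s$, so $|\hat c\hat\Lambda|\lesssim1$. Every Lebesgue integral in $\hat\phi$ therefore has an integrand $\lesssim1+\hat g$. The variable $\hat\Xi$, the atom at $u_-$ and the jumps at death or censoring are bounded. The terms evaluated at $U$ are $\lesssim1+\hat W(U)+|\hat\Lambda(U)|$ on the window and bounded outside it.
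\end{proof}

\begin{lem}\label{lem:exp}
Let $z=\log(h/\hat h)$ and $\bar\omega=\hat g(m-\bar\nu)$. Then
\begin{gather}
\Bigl|E\int m(g-\hat g)-E\int\bar\omega z\Bigr|\lesssim E\int\hat gz^2,\label{lin}\\
\gamma E\Bigl(\int_s^{u_+}\bar\omega\Bigm|\G_s\Bigr)=\hat G(s)\{\bar\nu(s)-\bar\mu(s)\},\qquad u_-\le s<u_+.\label{tail}
\end{gather}
\end{lem}

\begin{proof}
Fix the covariate path and put $\rho(x)=e^x-1-x\ge0$. First let $\gamma=0$, and put $L=\log(g/\hat g)=z-(H-\hat H)$. Then
\[
g-\hat g=\hat g\{e^z-1-(H-\hat H)\}+\hat g\rho(L)-\hat g\rho(z).
\]
By Fubini's theorem, the integral of $m$ against the first term is
\[
\int(h-\hat h)(s)\Bigl\{m(s)\hat G(s)-\int_s^{u_+}m\hat g\Bigr\}ds .
\]
This vanishes when $m$ is replaced by 1, so $\int\hat g\rho(L)=\int\hat g\rho(z)$. As $0\le m\le1$, we obtain the case $\gamma=0$ of
\begin{equation}\label{path}
\Bigl|\int m(g-\hat g)-\int(h-\hat h)(s)\Bigl\{m(s)\hat G(s)^{1+\gamma}-(1+\gamma)\int_s^{u_+}m\hat G^\gamma\hat g\Bigr\}ds\Bigr|\le\int\hat g\rho(z).
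\end{equation}
For $\gamma>0$, apply that case to the hazards $\xi h$ and $\xi\hat h$, and average over a gamma variable $\xi$ with mean 1 and variance $\gamma$. The averages of $\xi e^{-\xi H}$ and $\xi^2he^{-\xi H}$ are $G^{1+\gamma}$ and $(1+\gamma)G^\gamma g$, and likewise with hats. This gives \eqref{path} in general. Conditioning on $\G_s$ shows that the second integral in \eqref{path} has mean $E\int\bar\omega(e^z-1)$. Since $z$ is bounded, \eqref{lin} follows.

For $\gamma=0$, both sides of \eqref{tail} vanish. For $\gamma>0$, use $\hat g\hat G^{-1-\gamma}=\hat h$, Fubini's theorem and $\gamma\{\hat H(v)-\hat H(s)\}=\hat G(v)^{-\gamma}-\hat G(s)^{-\gamma}$ to get
\[
\gamma E\Bigl(\int_s^{u_+}\hat g\bar\nu\Bigm|\G_s\Bigr)=(1+\gamma)\hat G(s)\bar\mu(s)-\hat G(s)\bar\nu(s).
\]
Subtract this from $\gamma E(\int_s^{u_+}\hat gm\mid\G_s)=\gamma\hat G(s)\bar\mu(s)$.
\end{proof}

\begin{lem}\label{lem:rem}
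If $1\le p\le\infty$ and $1/p+2/q=1$, then
\[
|1-P\hat\phi-\psi_t|\lesssim[\hat W]_p\,d_q(d_q+e_q).
\]
\end{lem}

\begin{proof}
Write $\approx$ for equality up to a term of the stated order. By H\"older's inequality, $E\int\hat g|xx'|\lesssim[\hat W]_p\|x\|_q\|x'\|_q$. The same bound holds for products of post-treatment errors and, as $[\hat W]_p\gtrsim1$, for products without the factor $\hat g$. Given $X$, the mean of $Y_0$ is $y$, and the mean of a fitted martingale increment is $y\,ds$ times the true minus the fitted hazard.

\emph{The term $\hat\phi_1$.} For treatment at $u<t$, put $R_u(r)=K(r|u)/\hat K(r|u)$ and $S_u(r)=\exp\{-\int_u^r\alpha_{12}(v|u)dv\}$. The mean of $\hat\Xi$ given the history at treatment is
\[
E_u\Bigl\{S_u(t)R_u(t)-\int_u^tS_u\,\hat\sigma(\cdot|u)\,dR_u\Bigr\}=\sigma(u)+\Delta(u),\qquad
\Delta(u)=E_u\int_u^tS_u\,(\sigma-\hat\sigma)(\cdot|u)\,dR_u .
\]
Set $\Delta(u)=0$ for $u\ge t$. Let $v(s)=S_{02}(s\wedge t)/\hat S_{02}(s\wedge t)$ and $R=y/(\hat yv)$. Then $R(0)=1$ and
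\[
(\log R)'=\hat\alpha_{01}-\alpha_{01}+\hat\lambda_C-\lambda_C+I(s>t)(\hat\alpha_{02}-\alpha_{02}).
\]
The three terms of $\hat\phi_1$ have means
\[
E\int R\hat g\,S_{02}(s\wedge t)\hat\sigma,\qquad -E\int_0^{u_+}\hat Gv\hat\mu\,dR,\qquad
E\int R\hat g\,S_{02}(s\wedge t)e^{\epsilon_1}(\sigma-\hat\sigma+\Delta).
\]
Since $E\int R\hat gm=E\int\hat gm+E\int_0^{u_+}\hat G\bar\mu\,dR$, adding them gives
\begin{align}
P\hat\phi_1-E\int m\hat g={}&E\int_0^{u_+}\hat G(\bar\mu-v\hat\mu)\,dR\notag\\
&+E\int R\hat g\,S_{02}(s\wedge t)\{(e^{\epsilon_1}-1)(\sigma-\hat\sigma)+e^{\epsilon_1}\Delta\}\approx0.\label{p1}
\end{align}

\emph{The terms $\hat\phi_2$ and $\hat\phi_3$.} Directly,
\[
P\hat\phi_2=E\int\frac y{\hat y}\bigl\{\hat\omega(e^{\epsilon_1}-1)+\hat G(\hat\nu-\hat\mu)(\alpha_{01}-\hat\alpha_{01})\bigr\}.
\]
Put $R_*=S_{02}K/(\hat S_{02}\hat K)$. Then
\[
P\hat\phi_3=E\int R_*\hat\Lambda f-E\int S_{01}\hat\kappa\,d(R_*\hat\Lambda).
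\]
The first term equals $E\int F\,d(R_*\hat\Lambda)=E\int S_{01}\kappa\,d(R_*\hat\Lambda)$. These integrals converge absolutely by the proof of Lemma~\ref{lem:hardy}. Thus
\[
P\hat\phi_3=E\int\frac y{\hat y}(e^{\epsilon_2}-1)\{\hat c\,d\hat\Lambda+\hat c\hat\Lambda\,d\log R_*\}.
\]
The part with $d\log R_*$ is $\approx0$, because $\hat c\hat\Lambda$ is bounded. The measure $\hat c\,d\hat\Lambda$ has the atom $(\hat\nu-\hat\mu)(u_-)$ and the density $-(1+\gamma)\hat\omega$.

Every remaining term has a factor $\lesssim|\epsilon_1|+|\epsilon_2|$. We also have $\|y/\hat y-1\|_q\lesssim d_q+e_q$ and $|\hat\omega-\bar\omega|\le\hat g(|\hat m-m|+|\hat\nu-\bar\nu|)$. We may therefore replace $y/\hat y$ by 1, $e^{\epsilon_j}-1$ by $\epsilon_j$, and $(\hat\omega,\hat\mu,\hat\nu)$ by $(\bar\omega,\bar\mu,\bar\nu)$:
\begin{align}
P(\hat\phi_2+\hat\phi_3)\approx E\Bigl[&\int\bar\omega\{\epsilon_1-(1+\gamma)\epsilon_2\}+\{(\bar\nu-\bar\mu)\epsilon_2\}(u_-)\notag\\
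&+\int\hat G(\bar\nu-\bar\mu)(\alpha_{01}-\hat\alpha_{01})\Bigr].\label{p23}
\end{align}
On the other hand, \eqref{def} gives
\[
z(s)=\epsilon_1(s)-(1+\gamma)\epsilon_2(s)+\gamma\epsilon_2(u_-)+\gamma\int_{u_-}^s(\alpha_{01}-\hat\alpha_{01}).
\]
By \eqref{tail} and Fubini's theorem, the right-hand side of \eqref{p23} equals $E\int\bar\omega z$. By \eqref{lin}, this is $\approx E\int m(g-\hat g)$. Adding \eqref{p1} gives $P\hat\phi\approx E\int mg=1-\psi_t$.
\end{proof}

\noindent{\it Proof of Theorem \ref{thm:weights}}

(a) We have
\[
\{c^*G(s)\}^{-\gamma}=c(u_-)^{-\gamma}+\gamma\int_{u_-}^s\frac f{c^{1+\gamma}},\qquad
F(s)^{-\gamma}=F(u_-)^{-\gamma}+\gamma\int_{u_-}^s\frac f{F^{1+\gamma}} .
\]
By \eqref{basic}, the ratio of these expressions lies in $[\Gamma^{-1-\gamma},\Gamma^{1+\gamma}]$. Hence $\Gamma^{-1-1/\gamma}F\le c^*G\le\Gamma^{1+1/\gamma}F$. Since $c^*G(s)$ is $\G_s$-measurable, conditioning replaces $F$ by $c$. Now use $c^*W=(c^*G/c)^{1+\gamma}$.

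(b) Write $\alpha_{01}=r\alpha_0$ and $E(\int_s^{u_+}\alpha_{01}\mid\G_s)=\bar r(s)\ell(s)$, so that $r,\bar r\in[1,\Gamma]$. The inequalities $x/(1+x)\le1-e^{-x}\le x$ give $\bar r\ell/(1+\Gamma\ell)\le\kappa\le\bar r\ell$, and hence $0\le1/\kappa-1/(\bar r\ell)\le\Gamma$. Therefore
\begin{equation}\label{Z}
W\asymp Z,\qquad Z(s)=\frac{\ell_0}{\ell(s)}\exp\Bigl(-\int_{u_-}^s\frac{r\alpha_0}{\bar r\ell}\Bigr),\qquad
(\log Z)'=\Bigl(1-\frac r{\bar r}\Bigr)\frac{\alpha_0}{\ell}.
\end{equation}
Let $p=p_\Gamma$ and
\[
V(s)=\{\Gamma-\bar r(s)\}\ell(s)=E\Bigl\{\int_s^{u_+}(\Gamma-r)\alpha_0\Bigm|\G_s\Bigr\}\ge0 .
\]
As $Z$ is absolutely continuous, $Z^pV$ is a local martingale plus a drift with density
\[
Z^p\alpha_0\bigl\{p(1-r/\bar r)(\Gamma-\bar r)-(\Gamma-r)\bigr\}.
\]
The expression in braces is affine in $r$, and it is nonpositive at $r=\Gamma$. At $r=1$ it equals
\[
p(\Gamma+1-\bar r-\Gamma/\bar r)-(\Gamma-1)\le p(\sqrt\Gamma-1)^2-(\Gamma-1)=0 .
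\]
So $Z^pV$ is a nonnegative supermartingale on the window. For $x\ge1$, let $T_x$ be the first time at which $Z=x$, with $T_x=u_+$ if there is none. Since $V(u_+)=0$, optional stopping gives $x^pEV(T_x)\le EV(u_-)\le\Gamma E\ell_0$.

On the event $T_{2x}<u_+$, \eqref{Z} and $1-r/\bar r\le1-r/\Gamma$ give
\[
\log2=\int_{T_x}^{T_{2x}}(\log Z)'\le\frac1{\Gamma\ell(T_{2x})}\int_{T_x}^{u_+}(\Gamma-r)\alpha_0 .
\]
Hence $E\ell(T_{2x})\le EV(T_x)/(\Gamma\log2)\lesssim x^{-p}$. Finally, $\int I(Z>2x)\alpha_{01}\le\Gamma\ell(T_{2x})$.

(c) Take $\alpha_0=1$, so that $\ell(s)=u_+-s$, and put $\beta=\Gamma^{-1/2}$. Let $\zeta$ satisfy $Q(\zeta>s)=\{\ell(s)/\ell_0\}^\beta$ on the window, and let
\[
X(s)=I(\zeta\le s),\qquad\alpha_{01}=1+(\Gamma-1)X .
\]
After $\zeta$ we have $r=\bar r=\Gamma$. Before $\zeta$ we have $r=1$ and $\bar r=\Gamma-(\Gamma-1)/(1+\beta)=1/\beta$. Thus $Z(s)=\{\ell(s\wedge\zeta)/\ell_0\}^{\beta-1}$. The inequality $Z(s)>x$ says that both $s$ and $\zeta$ lie within $\ell_0x^{-1/(1-\beta)}$ of $u_+$. Consequently
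\begin{equation}\label{extail}
E\int I(Z>x)\,\alpha_{01}\asymp x^{-(1+\beta)/(1-\beta)}=x^{-p_\Gamma},\qquad x\ge1 .
\end{equation}
The last assertion follows because $p_\Gamma>2$ exactly when $\Gamma<9$.\hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:eif}}

Let $P_\varepsilon$ be one of the submodels. It has a bounded score $S$, and $dP_\varepsilon/dP=1+\varepsilon S+O(\varepsilon^2)$ uniformly. For small $\varepsilon$ it satisfies Condition A with $2B$ and $2\Gamma$. Apply Lemma~\ref{lem:rem} with $p=1$, taking $P_\varepsilon$ as the true law and the components of $P$ as the fits. The hazards and the conditional laws of the covariates change by factors $1+O(\varepsilon)$, and hence so does $\kappa$. Thus $d_\infty+e_\infty=O(\varepsilon)$, and
\[
\psi_t(P_\varepsilon)-\psi_t(P)=P_\varepsilon D^*+O(\varepsilon^2)=\varepsilon P(D^*S)+O(\varepsilon^2).
\]
Here $D^*$ is integrable by Lemma~\ref{lem:hardy}, and $PD^*=0$ by Lemma~\ref{lem:rem}.

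Next, every bounded mean-zero function $S$ of $O$ is a score. Suppose first that $S$ depends only on the data up to the exit time $T_0$ from state 0. Index the three exits by $j$, with hazards $a_j$ and martingales $M_j$. Let $S_j(s)$ be the value of $S$ for an exit of type $j$ at $s$, and $S_\infty$ its value if there is no exit by $\tau$. Define
\[
V(s)=\frac1{y(s)}E\Bigl\{\int_s^\tau y\sum_ja_jS_j+y(\tau)S_\infty\Bigm|\G_s\Bigr\},\qquad
k(s)=V(s)+\int_0^s\sum_ja_j(S_j-V).
\]
By the product rule, $k$ is a bounded mean-zero $Q$-martingale, and
\[
S=k(T_0\wedge\tau)+\sum_j\int_0^\tau(S_j-V)\,dM_j .
\]
This is the score for the directions $k(\tau)$ in $Q$ and $S_j-V$ in $a_j$. A general $S$ is the sum of such a function and one that has mean zero given the data up to $T_0$. The latter is handled by the same construction in state 1, conditionally on those data. It follows that $S\mapsto P(D^*S)$ is continuous in $L_2(P)$ if and only if $D^*\in L_2(P)$, and that $D^*$ is then the unique mean-zero gradient.

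The upper bound in \eqref{var} follows from Lemma~\ref{lem:hardy}. For the lower bound, condition on the data up to treatment at $u<t$. Only $\Xi$ remains random in $\phi$, and its mean is $\sigma(u)\ge e^{-B\tau}$. We have $\Xi\le0$ when death is observed by time $t$, which has probability at least $e^{-B\tau}\{1-\sigma(u)\}$. So the conditional variance of $\phi$ is $\gtrsim W(u)^2\{1-\sigma(u)\}$. The final assertions follow from Theorem~\ref{thm:weights}, with $\alpha_{12}=1$ in its part (c).\hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:clt}}

In case (i), $\hat H\asymp H$ implies $\hat G\asymp G$. Hence $\hat W\asymp W$, which is bounded. For $\gamma=0$, put $\varepsilon=\|\epsilon_1\|_\infty+\|\epsilon_2\|_\infty$. Then $|\hat H-H|\lesssim\varepsilon H\lesssim\varepsilon\log(\ell_0/\ell)$, so for a constant $C_0$,
\begin{equation}\label{What}
\hat W\lesssim W(\ell_0/\ell)^{C_0\varepsilon}.
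\end{equation}
Since $\int(\ell_0/\ell)^{1/2}\alpha_{01}\lesssim1$, H\"older's inequality gives $[\hat W]_{p'}=O_p(1)$ for some $p'>2$ in case (ii). In both cases, Lemma~\ref{lem:rem} and \eqref{ratecond} yield
\[
\hat\psi_t^{os}-\psi_t=\Pn D^*-(\Pn-P)(\hat\phi-\phi)+o_p(n^{-1/2}).
\]
It remains to show that $P(\hat\phi-\phi)^2=o_p(1)$. The expansion and the consistency of the sample variance then follow from the inequalities of Chebyshev and Markov, given the training sample.

By the subsequence criterion, we may take the fits to be a deterministic sequence whose errors tend to zero almost everywhere, with $[\hat W]_{p'}$ bounded for some finite $p'>2$. For almost every path, dominated convergence gives $\hat H(s)\to H(s)$ for all $s<u_+$. Hence $\hat g\to g$ almost everywhere and, by Scheff\'e's lemma, in $L_1(ds)$. By \eqref{munu}, $\bar\mu(s)\to\mu(s)$ and $\bar\nu(s)\to\nu(s)$ in $L_1(Q)$ for each $s<u_+$. Along a further subsequence, $\hat\mu\to\mu$ and $\hat\nu\to\nu$ almost everywhere, and almost surely at $u_-$. Then $\hat\Lambda(s)\to\Lambda(s)$ for all $s<u_+$.

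The Lebesgue integrals in $\hat\phi$ converge, because their integrands converge and are $\lesssim1+\hat g$. The jump terms converge almost surely, because the transition times have densities given the covariate paths. So $\hat\phi\to\phi$ almost surely. By Lemma~\ref{lem:hardy}, $P|\hat\phi|^{p'}$ is bounded, and the convergence holds in $L_2(P)$.\hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:rate}}

Write $p=p_\Gamma$, and note that $1-1/p=2/(1+\sqrt\Gamma)$.

(a) Split $W$ at the level $x$, and apply Lemma~\ref{lem:hardy} with exponents 1 and $p+1$. By Markov's inequality and Theorem~\ref{thm:weights}(b),
\[
E\int I(\Hd W>x)\alpha_{01}\lesssim x^{-1}[WI(W>x)]_1+x^{-p-1}[WI(W\le x)]_{p+1}^{p+1}\lesssim x^{-p}.
\]
If treatment is observed in the window, let $V=1+W(U)+\Hd W(U)$ and $L=\ell_0/\ell(U)$. Otherwise let $V=L=1$. Then $P(V>x)\lesssim x^{-p}$ and $P(L>x)\lesssim1/x$. By \eqref{env}, \eqref{What} and the monotonicity of $\ell$, we have $|\hat\phi|\lesssim VL^{C_0/\log n}$.

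By H\"older's inequality, $P\{|\hat\phi|I(L>n^k)\}\lesssim1/n$ for a large constant $k$ and all large $n$. Where $L\le n^k$ we have $|\hat\phi|\lesssim V$. Use a second moment bound on $\{L\le n^k,V\le n^{1/p}\}$ and a first moment bound elsewhere. The mean of $|(\Pn-P)\hat\phi|$ is then
\[
\lesssim n^{-1/2}\bigl[P\{V^2I(V\le n^{1/p})\}\bigr]^{1/2}+P\{VI(V>n^{1/p})\}+n^{-1}\lesssim r_n(\Gamma).
\]
Lemma~\ref{lem:rem} with $q=\infty$ bounds the bias.

(b) Use the construction in the proof of Theorem~\ref{thm:weights}(c), with no censoring and $\alpha_{02}=0$. Compare $\alpha_{12}(r|u)=1$ with $\alpha_{12}(r|u)=1+\delta(u)$, where $\delta$ is adapted, takes values in $[0,1]$ and vanishes outside the window. The Kullback--Leibler divergence between the two $n$-sample laws is $\lesssim n[\delta]_2^2$. By \eqref{Z}, the two risks differ by $\gtrsim E\int Z\delta\alpha_{01}$. For $\Gamma<9$, $\Gamma=9$ and $\Gamma>9$, take respectively
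\[
\delta=n^{-1/2},\qquad\delta=\frac{Z\wedge\sqrt n}{\sqrt{n\log n}},\qquad\delta=I(Z>n^{1/p}).
\]
In each case \eqref{extail} gives $n[\delta]_2^2\lesssim1$ and $E\int Z\delta\alpha_{01}\gtrsim r_n(\Gamma)$. Any test between two laws with divergence at most $k$ has an error probability of at least $e^{-k}/4$ under one of them \citep[Theorem 2.2]{tsy}. This proves the claim.\hfill$\square$

\bigskip
\noindent{\it Proof of the claim in Example 2}

Here $\alpha_0=1$. On the time scale $\theta=\log\{\ell_0/\ell(s)\}$, the process $\chi(\theta)=X(s)/\sqrt{\ell(s)}$ is a diffusion with unit volatility and drift $\chi/2$. With $\Phi$ the standard normal distribution function, $r/\bar r=w(\chi)$, where
\[
w(x)=\frac{1+(\Gamma-1)I(x>0)}{1+(\Gamma-1)\int_0^1\Phi(x/\sqrt v)\,dv}.
\]
We have $w\le2$ everywhere, and $w(x)\to0$ as $\Gamma\to\infty$ for $x\le0$. By \eqref{Z},
\[
[W]_2^2\gtrsim\int_0^\infty e^\theta\,E\exp\Bigl\{-2\int_0^\theta w(\chi)\Bigr\}d\theta .
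\]
Let $Q'$ be the law with the same initial distribution and drift $-(\chi+\sqrt2)$. Under $Q'$, the Gaussian law of $\chi(\theta)$ converges to $N(-\sqrt2,1/2)$. By Girsanov's theorem, the Kullback--Leibler divergence of $Q'$ from $Q$ on $[0,\theta]$ is
\[
\frac12E'\int_0^\theta(3\chi/2+\sqrt2)^2=\{13/16+o(1)\}\theta .
\]
The limiting mean of $2w(\chi)$ is at most $4\Phi(-2)+o(1)$ as $\Gamma\to\infty$, and so it is below $1/8$ for large $\Gamma$. Jensen's inequality then gives
\[
\log E\exp\Bigl\{-2\int_0^\theta w(\chi)\Bigr\}\ge-\{15/16+o(1)\}\theta ,
\]
and the integral diverges.\hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:band}}

Apart from the bound on $\ell_0$, Condition A holds on every window with $\alpha_0=1/B$ and $\Gamma=B^2$. Let $\varepsilon=\max_j(d_\infty+e_\infty)$. On window $j$, Theorem~\ref{thm:weights}(a) gives $W\asymp1/b_j$. Define
\[
V_j=1+\frac{\delta_1I(u_-\le U<u_+)}{b_j}\Bigl(1+\log\frac{b_j}{u_+-U}\Bigr),
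\]
so that $PV_j^k\le C_1^kk!\,b_j^{1-k}$ for a constant $C_1$ and all integers $k\ge1$. By \eqref{env} and \eqref{var}, the EIF $D_j^*$ and its variance $s_j^2$ satisfy $|D_j^*|\lesssim V_j$ and $s_j^2\asymp1/b_j$.

As $\gamma>0$, the ratios $\hat h/h$, $\hat G/G$ and $\hat g/g$ are $1+O(\varepsilon)$ uniformly. Hence $\hat\mu-\mu$ and $\hat\nu-\nu$ are $O(\varepsilon)$, and $|\hat\omega-\omega|\lesssim\varepsilon g$. The estimates proving \eqref{env}, applied to the differences, give $|\hat\phi-\phi|\lesssim\varepsilon V_j$ for pair $j$. Bernstein's inequality, a union bound and Lemma~\ref{lem:rem} with $q=\infty$ now yield
\begin{equation}\label{unif}
\max_j\frac{\sqrt n}{s_j}\,|\hat\psi_j^{os}-\psi_j-\Pn D_j^*|=O_p(\varepsilon\sqrt{\log n}+\varepsilon^2\sqrt n)=o_p\{(\log n)^{-1/2}\}.
\end{equation}

Put $\xi_j=D_j^*/s_j$. By Rosenthal's inequality, the $k$th absolute moments of $(\Pn-P)(\xi_j\xi_l)$ and $(\Pn-P)(b_jV_j^2)$ are $O(n^{-k\eta/2})$ for each fixed $k\ge2$. Taking $k$ large and using a union bound, we find that all ratios $\hat s_j/s_j$ and all sample correlations are within $O_p(n^{-\eta/4}+\varepsilon)$ of 1 and of the true correlations, respectively.

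With $B_n$ a large multiple of $n^{(1-\eta)/2}$, we have $P\xi_j^2=1$, $P|\xi_j|^3\le B_n$, $P\xi_j^4\le B_n^2$ and $P\exp(|\xi_j|/B_n)\le2$. Under these conditions, Proposition 2.1 of \citet{cck17} shows that $(\sqrt n\,\Pn\xi_j)_j$ and the centred Gaussian vector with the same covariance give every rectangle the same probability, up to $O[\{B_n^2\log^7(Jn)/n\}^{1/6}]=o(1)$.

Two further facts concern the maximum absolute coordinate of a centred Gaussian vector in $\mathbb R^J$ with unit variances. It falls in any interval of length $x$ with probability $O\{x\sqrt{\log(2J)}\}$ \citep[Lemma A.1]{cck17}. Changing the covariances by at most $x\le1$ changes its distribution function by $O[x^{1/3}\{\log(2J/x)\}^{2/3}]$ \citep[Theorem 2]{cck15}. The first fact makes the error in \eqref{unif} and the studentization negligible. The second does the same for the estimated correlations in $\hat z$. This proves the coverage statement. The bound on the half-widths follows from $\hat z=O(\sqrt{\log n})$.\hfill$\square$

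\end{document}
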